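# Approximating the min-max selecting items problem under polyhedral uncertainty: a cube-root algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with choosing $p$ out of $n$ items so as to minimize the worst-case total cost, when the nonnegative cost scenarios form a polytope described by $L$ linear inequalities, possibly with auxiliary variables. Algorithms that see the scenario set only through an optimization oracle cannot do essentially better than the ratio $\sqrt n$. A deterministic polynomial time algorithm with ratio $O(n^{1/3}\ln^{4/3}n\,\ln^{1/3}L)$ is constructed, which works for the bases of every matroid. It is also proved that the exponent $1/3$ is best possible under the randomized Exponential Time Hypothesis: no polynomial time algorithm for selecting items has ratio $n^{1/3-\epsilon}L^{o(1)}$. For polytopes given by $O(n)$ inequalities without auxiliary variables, the ratio $n^{1/6-\epsilon}$ is excluded under the deterministic hypothesis. Both lower bounds extend to the min-max regret criterion.

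## 1 Preliminaries

In the Selecting Items problem we have a set $U$ of $n$ items, and the feasible solutions form the family $\Phi=\{X\subseteq U:|X|=p\}$. In the more general Minimum Matroid Base problem, $\Phi$ consists of the bases of a matroid of rank $p$ on $U$, given by an independence oracle. We write $\mathbf 1_X$ for the characteristic vector of $X$, and $x(X)=\sum_{u\in X}x_u$.

A *scenario* is a vector $S\in\mathbb R^U_+$ of item costs. We study the *polyhedral uncertainty representation*, in which the scenario set is

$$\Gamma=\{S\in\mathbb R^U:\ AS+B\xi\le b\ \text{ for some vector }\xi\}.\tag{1}$$

The system is rational, has $L$ rows and is a part of the input. We assume that $\Gamma$ is nonempty, bounded and contained in $\mathbb R^U_+$, which implies $L>n$. The entries of $\xi$ are called *auxiliary variables*. Representation (1) covers interval costs, budgeted uncertainty, convex hulls of lists of scenarios, and costs that depend affinely on parameters ranging over a polytope. The min-max and min-max regret versions of a problem are

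$$OPT_1=\min_{X\in\Phi}cost_1(X),\qquad cost_1(X)=\max_{S\in\Gamma}S(X),$$

$$OPT_2=\min_{X\in\Phi}cost_2(X),\qquad cost_2(X)=\max_{S\in\Gamma}\Big(S(X)-\min_{Y\in\Phi}S(Y)\Big).$$

The *Exponential Time Hypothesis* (ETH) [11] says that, for some $\delta>0$, no deterministic algorithm decides 3-Sat with $m$ variables in time $O(2^{\delta m})$. The *randomized* ETH says the same of randomized algorithms with bounded error.

**Previous results** Min-max Selecting Items is NP-hard for two scenarios [1]. For a list of $K$ scenarios, Kasperski, Kurpisz and Zieliński [13] excluded every constant ratio unless P=NP and gave a deterministic $O(\ln K)$-approximation algorithm. Doerr [7] improved the ratio to $O(\ln K/\ln\ln K)$. A nearly matching lower bound for partition matroids appears in [14].

These ratios say little about (1), since $\Gamma$ can have exponentially many vertices. Budgeted uncertainty is polynomially solvable [3], while general polytopes lead to NP-hard problems (see the survey [4]). Elbassioni [8] obtained guarantees for polyhedral sets which, apart from special cases, depend on the width of the set. One special case of our problem asks for $p$ out of $n$ given sets with the smallest union. It has an $O(n^{1/4+\epsilon})$-approximation algorithm, whose exponent is optimal under an average-case conjecture [6].

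For arbitrary sets (1), the best ratio we are aware of is $O(\sqrt n)$, obtained by threshold rounding. Discard the items that can cost more than $OPT_1$ and solve the linear relaxation. Take a maximal independent set among the items with $x_u\ge n^{-1/2}$, and complete it with at most $\sqrt n$ other items. Svitkina and Fleischer [22] proved that polynomially many value queries cannot give the ratio $o(\sqrt{n/\ln n})$ for minimizing a monotone submodular function over sets of size $p$. Taking for $\Gamma$ the polymatroid of that function, we get the same bound for all algorithms that access $\Gamma$ only by polynomially many calls to a linear optimization oracle.

**Our results** We determine the best exponent of $n$ in the approximation ratio for (1), assuming the randomized ETH.

- Min-max Minimum Matroid Base, and hence the min-max versions of Selecting Items and Minimum Spanning Tree, has a deterministic polynomial time $O(n^{1/3}\ln^{4/3}n\,\ln^{1/3}L)$-approximation algorithm (Theorem 6). So any linear description of polynomial size is enough to beat the oracle bound.
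- Under the randomized ETH, Min-max Selecting Items has no polynomial time algorithm with ratio $n^{1/3-\epsilon}L^{o(1)}$ (Theorem 2). The hard instances use auxiliary variables and have $L\le n^c$, where $c$ depends on $\epsilon$ and on the running time of the algorithm.
- Under ETH, no deterministic polynomial time algorithm has ratio $n^{1/6-\epsilon}$, even if $L=O(n)$ and there are no auxiliary variables (Theorem 3).

Both lower bounds carry over to the regret criterion (Theorem 4). They do not use the PCP theorem.

## 2 Hardness of approximation of Min-max (Regret) Selecting Items

The reduction in [13] lists clique inequalities of a graph as scenarios. We take as scenarios all the nonnegative inequalities that are valid for a linear relaxation of 3-Sat. For a polytope $Q\subseteq\mathbb R^U_+$ put

$$\Gamma(Q)=\{S\in[0,1]^U:\ S\cdot x\le1\text{ for all }x\in Q\}.$$

**Lemma 1.** *Let $Q=\{\Pi\mu:\mu\ge0,\ E\mu=d\}$ be a nonempty polytope, where the system has at most $N_0$ variables and $N_0$ equations. Then $\Gamma(Q)$ has the form (1) with at most $N_0$ auxiliary variables and $L\le N_0+2n+1$. For this scenario set:*

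*(i) if $\mathbf 1_X\in Q$, then $cost_1(X)\le1$;*

*(ii) if $\beta\ge1$ and $x(X)\le\beta$ for all $x\in Q$, then $cost_1(X)\ge|X|/\beta$.*

*Proof.* By duality, $S\cdot x\le1$ holds on $Q$ if and only if $E^T\xi\ge\Pi^TS$ and $d\cdot\xi\le1$ for some $\xi$. Claim (i) is immediate. For (ii) use the scenario $\mathbf 1_X/\beta$. □

We now construct the relaxation. It is a Sherali–Adams relaxation [20] over the symbols of a multiplicity code [16]. Its analysis uses restrictions to random curves, a standard tool in local list decoding (see, e.g., [21]). Fix integers $h\ge2$ and $j\ge1$, and set

$$\Delta=2h,\qquad k=j+4,\qquad D=k\Delta,\qquad R=D+2.$$

Let $\varphi$ be a 3-CNF formula with $m$ variables. Throughout this section $m$ is sufficiently large. Multiplicative constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters, but constants hidden in exponents do not.

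Let $s=\lceil m/h^2\rceil$, choose a prime $q$ with $2^s<q\le2^{s+1}$, and let $\mathbb F=\mathbb F_q$. Split the variables into $h^2$ blocks of size at most $s$, indexed by the points of the grid $\{0,\dots,h-1\}^2\subseteq\mathbb F^2$. An element of $\mathbb F$ encodes, by its $s$ lowest bits, a truth assignment to a block. Let $\mathcal P$ be the set of bivariate polynomials over $\mathbb F$ of total degree at most $\Delta$. By interpolation, every truth assignment is encoded by the values of some $P\in\mathcal P$ on the grid.

The *jet* of $P$ at $v\in\mathbb F^2$ is the vector of formal partial derivatives

$$J_vP=(\partial_1^a\partial_2^{a'}P(v))_{a+a'<j}\in\Sigma,\qquad\Sigma=\mathbb F^{j(j+1)/2}.$$

Its coordinate with $a=a'=0$ is called its *value*. For $T\subseteq\mathbb F^2$, a map $\sigma:T\to\Sigma$ is *admissible* if two conditions hold:

- some $P\in\mathcal P$ *induces* it, that is, $\sigma(v)=J_vP$ for all $v\in T$;
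- each clause whose blocks are all indexed by points of $T$ is satisfied by the assignment that the values of $\sigma$ encode.

A *local family of level $r$* consists of probability distributions $\mu_T$ on the admissible maps, one for each $T$ with $|T|\le r$, such that $\mu_{T'}$ is the marginal of $\mu_T$ whenever $T'\subseteq T$. We write $\mathrm{val}(v)$ for the random value at $v$. If the event $\mathrm{val}(v)=a$ has positive probability, then conditioning the distributions $\mu_{T\cup\{v\}}$ on it gives a local family of level $r-1$.

A *curve of degree at most $\kappa$* is a map $\gamma:\mathbb F\to\mathbb F^2$ whose two coordinates are polynomials of degree at most $\kappa$. For a uniformly random such curve, the points $\gamma(t)$ are uniform and $(\kappa+1)$-wise independent.

**Lemma 2.** *Let $\gamma$ be a curve of degree at most $\kappa\le k$ and let $T=\{\gamma(0),\dots,\gamma(\kappa\Delta)\}$. For each local family of level at least $\kappa\Delta+2$ there is a random polynomial $P_\gamma\in\mathcal P$ whose jets on $T$ have the joint distribution $\mu_T$, and whose jet at $\gamma(t)$ has the distribution $\mu_{\{\gamma(t)\}}$ for every $t\in\mathbb F$.*

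*Proof.* For each admissible $\sigma$ on $T$ fix a polynomial $P^\sigma$ inducing it. Let $P_\gamma=P^\sigma$, where $\sigma$ is drawn from $\mu_T$. Given $t_0\in\mathbb F$, we may obtain $\sigma$ by restricting a map $\sigma'$ drawn from $\mu_{T\cup\{\gamma(t_0)\}}$. Let $P'$ induce $\sigma'$. Each coordinate of $J_{\gamma(t)}(P'-P^\sigma)$ is a polynomial in $t$ of degree at most $\kappa\Delta$ that vanishes at $0,\dots,\kappa\Delta$. It is therefore zero, and $J_{\gamma(t_0)}P^\sigma=\sigma'(\gamma(t_0))$. □

The next two lemmas show that the values must be very unpredictable when $\varphi$ is unsatisfiable. For a local family and independent uniform points $v_1,\dots,v_i\in\mathbb F^2$, define the collision probability

$$\mathrm{col}_i=\mathbf E_{v_1,\dots,v_i}\sum_{a\in\mathbb F^i}\Pr[\mathrm{val}(v_1)=a_1,\dots,\mathrm{val}(v_i)=a_i]^2 .$$

**Lemma 3.** *If $\varphi$ is unsatisfiable, then every local family of level at least $\Delta+2$ has $\mathrm{col}_1\le9/10$.*

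*Proof.* Suppose not, and let $a(v)$ be a most likely value at $v$. Since $\sum_a\Pr[\mathrm{val}(v)=a]^2\le\Pr[\mathrm{val}(v)=a(v)]$, the error $\Pr[\mathrm{val}(v)\ne a(v)]$ has average less than $1/10$ over $\mathbb F^2$.

Fix any point $v_0$. The lines through $v_0$ partition the other $q^2-1$ points. So on some line $\gamma$ with $\gamma(0)=v_0$, the average error over $t\ne0$ is less than $q^2/(10(q^2-1))\le1/9$. By Lemma 2 and Markov's inequality, with probability greater than $2/3$ the polynomial $P_\gamma\circ\gamma$ differs from $a\circ\gamma$ at fewer than $(q-1)/3$ nonzero arguments. At most one polynomial of degree at most $\Delta$ has this property, because any two of them agree at more than $(q-1)/3\ge\Delta$ arguments. Hence $\mathrm{val}(v_0)$ takes one *dominant* value with probability greater than $2/3$.

A clause involves at most three grid points. With positive probability all of them take their dominant values at once, so these values satisfy the clause. The dominant values thus encode a satisfying assignment, a contradiction. □

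**Lemma 4.** *If $\varphi$ is unsatisfiable, then every local family of level at least $\Delta+2+i$ has $\mathrm{col}_i\le(10\Delta/q)^i$.*

*Proof.* Let $i=1$. Conditioning on $\mathrm{val}(v_1)$ and applying Lemma 3 gives $\mathrm{col}_2\le\frac9{10}\mathrm{col}_1$. Choose a random curve $\gamma$ of degree at most 1, and then two independent copies $g,\tilde g$ of $P_\gamma\circ\gamma$. By Lemma 2 they agree at a random argument with probability $\mathrm{col}_1$, and they agree at both 0 and 1 with probability $\mathrm{col}_2$. If $g\ne\tilde g$, they agree at no more than $\Delta$ arguments. Therefore

$$\mathrm{col}_1\le\Pr[g=\tilde g]+\Delta/q\le\mathrm{col}_2+\Delta/q\le\tfrac9{10}\mathrm{col}_1+\Delta/q,$$

which proves the case $i=1$. For $i>1$, condition on the first $i-1$ values and apply this case to get $\mathrm{col}_i\le(10\Delta/q)\,\mathrm{col}_{i-1}$. □

Note that $R\ge\Delta+2+k$, so at level $R$ the lemma applies to all $i\le k$.

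In the next two lemmas $j\ge4$ and $w=\lceil q^{3/j}\rceil$, so that $jwD<q$. For a univariate polynomial $g$ write $\vec g(t)=(g(t),g'(t),\dots,g^{(j-1)}(t))$. The first lemma is a variant of Kopparty's list decoding argument [15] (see also [12]). We include its short proof.

**Lemma 5.** *Let $Y\subseteq\mathbb F^j$ and $|Y|<q^3$. There are at most $q^{j+2}$ polynomials $g$ of degree at most $D$ such that $\vec g(t)\in Y$ for more than $jwD$ elements $t\in\mathbb F$.*

*Proof.* Since $w^j>|Y|$, some nonzero polynomial $\Psi_0(y_0,\dots,y_{j-1})$ of degree less than $w$ in each variable vanishes on $Y$. As long as $\Psi_\nu$ is not constant, let $i_\nu$ be the largest index of a variable occurring in it, and put $\Psi_{\nu+1}=\partial\Psi_\nu/\partial y_{i_\nu}$. All these polynomials are nonzero, since $w<q$ and $q$ is prime. We reach a nonzero constant in fewer than $jw$ steps.

Let $g$ be as in the statement. Each $\Psi_\nu(\vec g(t))$ has degree at most $jwD$ in $t$, so $\Psi_0(\vec g)=0$. Hence there are $\nu$ and $t_0\in\mathbb F$ with $\Psi_\nu(\vec g)=0$ and $\Psi_{\nu+1}(\vec g(t_0))\ne0$. Differentiating the first identity $l\ge1$ times yields

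$$\Psi_{\nu+1}(\vec g)\,g^{(i_\nu+l)}+\big(\text{a fixed polynomial in }g,g',\dots,g^{(i_\nu+l-1)}\big)=0 .$$

So $\nu$, $t_0$ and $\vec g(t_0)$ determine all the derivatives of $g$ at $t_0$. As $D<q$, they determine $g$. There are at most $jw\cdot q\cdot q^j\le q^{j+2}$ choices. □

There are too many jets to have an item for each of them, so we compress them by a function $H:\mathbb F^2\times\Sigma\to\mathbb F$. Put

$$U=\mathbb F^2\times\mathbb F,\qquad n=q^3,\qquad p=q^2 .$$

Given $X\subseteq U$, call a pair $(v,\sigma)\in\mathbb F^2\times\Sigma$ *marked* if $(v,H(v,\sigma))\in X$. A *hit* of $P\in\mathcal P$ on a curve $\gamma$ is an element $t\in\mathbb F$ such that $(\gamma(t),J_{\gamma(t)}P)$ is marked. Let

$$\eta(\gamma,X)=|X\cap(\gamma(\mathbb F)\times\mathbb F)|/q,\qquad\Lambda=\log_2|\mathcal P|+2=O(\ln q).$$

**Lemma 6.** *A uniformly random $H$ has the following property with probability $1-o(1)$. For every $X\subseteq U$ and every curve $\gamma$ of degree at most $k$, there is a set $\mathcal L$ of at most $q^{j+2}$ univariate polynomials such that each $P\in\mathcal P$ with $P\circ\gamma\notin\mathcal L$ has at most $k(6\eta(\gamma,X)+\Lambda)+jwD$ hits on $\gamma$.*

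*Proof.* For a constant curve let $\mathcal L$ consist of the constants. From now on $\gamma$ is not constant, so it visits each point at most $k$ times. Write $\eta=\eta(\gamma,X)$, $\rho=6\eta+\Lambda$ and $\mathrm{gr}(P)=\{(v,J_vP):v\in\gamma(\mathbb F)\}$.

Fix $\gamma$, $X$ and $P_1,\dots,P_{q^2}\in\mathcal P$. The set $\bigcup_i\mathrm{gr}(P_i)$ contains at most $q^2$ pairs with a given first coordinate. The number of its marked pairs is thus a sum of independent indicators with mean at most $q^2\eta$. Such a sum reaches a threshold $\theta$ that is at least six times its mean with probability at most $2^{-\theta}$ [18, Theorem 4.4]. So it reaches $q^2\rho$ with probability at most $2^{-q^2\Lambda}$.

There are at most $q^{2k+2}$ curves, $2^{q^2}$ choices of $X\cap(\gamma(\mathbb F)\times\mathbb F)$, and $2^{q^2(\Lambda-2)}$ sequences of polynomials. Hence, with probability at least $1-q^{2k+2}2^{-q^2}$, every such union has fewer than $q^2\rho$ marked pairs. Assume that this holds.

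Given $\gamma$ and $X$, choose $P_1,P_2,\dots$ one by one, as long as it is possible for $\mathrm{gr}(P_i)$ to contain at least $\rho$ marked pairs not covered before. The process stops with fewer than $q^2$ polynomials. Put $g_i=P_i\circ\gamma$ and let $Y$ be the set of all vectors $\vec g_i(t)$, $t\in\mathbb F$. Then $|Y|<q^3$. Let $\mathcal L$ be the set of polynomials counted in Lemma 5.

Let $g=P\circ\gamma\notin\mathcal L$. If $J_{\gamma(t)}P=J_{\gamma(t)}P_i$ for some $i$, then the chain rule gives $\vec g(t)=\vec g_i(t)\in Y$. This happens for at most $jwD$ elements $t$. Every other hit corresponds to an uncovered marked pair of $\mathrm{gr}(P)$. There are fewer than $\rho$ such pairs, and each accounts for at most $k$ hits. □

Let $Q_H\subseteq\mathbb R^U_+$ be the set of the vectors

$$x_{(v,a)}=\Pr_{\sigma\sim\mu_{\{v\}}}[H(v,\sigma(v))=a]$$

obtained from local families of level $R$. It has the form required in Lemma 1, with the variables $\mu_T(\sigma)$ and with

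$$N_0=O\big(q^{(2+j^2)R}\big).\tag{2}$$

Admissibility is tested by Gaussian elimination and by inspecting the clauses, so the system can be written down in time $N_0^{O(1)}$. If $P$ encodes a satisfying assignment, then its jets form a local family of point masses. Thus

$$\mathbf 1_{X_P}\in Q_H,\qquad\text{where }X_P=\{(v,H(v,J_vP)):v\in\mathbb F^2\}.\tag{3}$$

In particular, $Q_H=\emptyset$ implies that $\varphi$ is unsatisfiable. We detect this case by linear programming, and then output the single scenario $\mathbf 1_U$, under which every solution costs $p$. In the proofs below we may therefore assume $Q_H\ne\emptyset$.

**Theorem 1.** *Fix $h\ge2$ and $j\ge4$. Given $\varphi$, we can construct in randomized time $2^{O(j^3m/h)}$ an instance of Min-max Selecting Items with $n=q^3$ and $L\le n^{2hj^3}$ such that*

*(i) if $\varphi$ is satisfiable, then $OPT_1\le1$;*

*(ii) if $\varphi$ is unsatisfiable, then $OPT_1=\Omega(n^{1/3-1/j})$ with probability $1-o(1)$.*

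*Proof.* Choose $H$ at random and let $\Gamma=\Gamma(Q_H)$. The bounds on $L$ and on the time follow from Lemma 1 and (2), because $(2+j^2)R\le5hj^3$ and $q\le2^{m/h^2+2}$. Claim (i) follows from (3).

Assume that $\varphi$ is unsatisfiable and that $H$ has the property in Lemma 6. Fix a set $X$ of $q^2$ items and a vector $x\in Q_H$, together with its local family. Choose a random curve $\gamma$ of degree at most $k$, and then $P_\gamma$ as in Lemma 2. Every point $\gamma(t)$ is uniform in $\mathbb F^2$. Hence each $t$ is a hit of $P_\gamma$ with probability $x(X)/q^2$, and $\mathbf E\,\eta(\gamma,X)\le|X|/q^2=1$.

Let $g=P_\gamma\circ\gamma$, and let $\mathcal L_\gamma$ be the set given by Lemma 6. For a fixed $\gamma$, the collision probability of $g$ is at most that of $(g(0),\dots,g(k-1))$. The average of the latter over $\gamma$ is $\mathrm{col}_k$. The Cauchy–Schwarz inequality and Lemma 4 give

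$$\Pr[g\in\mathcal L_\gamma]\le\big(q^{j+2}\,\mathrm{col}_k\big)^{1/2}\le\big(q^{j+2}(10\Delta/q)^{j+4}\big)^{1/2}=O(1/q).$$

A polynomial has at most $q$ hits. So the expected number of hits satisfies

$$x(X)/q\le k(6+\Lambda)+jwD+q\cdot O(1/q)=O(q^{3/j}).$$

By Lemma 1(ii), $cost_1(X)=\Omega(q^{1-3/j})=\Omega(n^{1/3-1/j})$. □

We can now prove the main negative result.

**Theorem 2.** *Assume the randomized ETH. For every $\epsilon>0$ and every polynomial time algorithm, possibly randomized with bounded error, there is a constant $c$ such that the algorithm fails to approximate Min-max Selecting Items within $n^{1/3-\epsilon}$ on instances with $L\le n^c$, for infinitely many $n$. In particular, no polynomial time algorithm has ratio $n^{1/3-\epsilon}L^{o(1)}$.*

*Proof.* Let $\delta$ be the constant in the hypothesis and fix $j\ge\max\{4,2/\epsilon\}$. Build the instance of Theorem 1, run the algorithm, and compute the cost of its solution by linear programming. If the running time of the algorithm is a polynomial of degree $c'$, all this takes time $2^{O(c'j^3m/h)}$. Choose $h$ so large that this is $O(2^{\delta m})$, and put $c=2hj^3$. If the algorithm achieved the ratio $n^{1/3-\epsilon}$ for all large $n$, then comparing the computed cost with $n^{1/3-\epsilon}$ would decide $\varphi$ with bounded error.

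The last claim follows by applying the first one with $\epsilon/2$, since $L^{o(1)}=n^{o(1)}$ when $L\le n^c$. □

At the price of a smaller exponent, we can remove the randomness, the auxiliary variables and the dependence of $L$ on the algorithm.

**Theorem 3.** *Assume ETH. For every $\epsilon>0$, no deterministic polynomial time algorithm approximates Min-max Selecting Items within $n^{1/6-\epsilon}$, even if $\Gamma=\{S:AS\le b\}$ is given by $O(n)$ inequalities.*

*Proof.* We may assume $\epsilon<1/6$. Take $j=1$ and $H(v,\sigma)=\sigma$, and write $Q=Q_H=\{\Pi\mu:\mu\ge0,E\mu=d\}$. If $\varphi$ is unsatisfiable, then Lemma 4 gives $\|x\|_2^2=q^2\mathrm{col}_1\le10\Delta q$ for all $x\in Q$.

Let $\ell=\lceil R/\epsilon\rceil$. The new item set is $U^\ell$, and $p=q^{2\ell}$. For each word $\omega$ over $U$ of length less than $\ell$, introduce a vector of variables $\mu^\omega\ge0$ and require

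$$E\mu^\omega=z_\omega d,\qquad\text{where } z_\emptyset=1\text{ and }z_{\omega u}=(\Pi\mu^\omega)_u\text{ for }u\in U .$$

These conditions say that $(z_{\omega u})_{u\in U}\in z_\omega Q$. Let $Q'$ be the polytope of the resulting vectors $z=(z_\omega)_{\omega\in U^\ell}$. By (2), its description has $O(q^{3\ell+3R})$ variables and equations. We use the scenario set $\Gamma(Q')$.

If $\varphi$ is satisfiable, then the characteristic vector of $(X_P)^\ell$ lies in $Q'$, so $OPT_1\le1$. Otherwise, induction on the length of the words gives $\|z\|_2^2\le(10\Delta q)^\ell$ on $Q'$. Hence $z(X)\le q^\ell(10\Delta q)^{\ell/2}$ whenever $|X|=p$, and Lemma 1 gives $OPT_1\ge(q/(10\Delta))^{\ell/2}$.

It remains to remove the auxiliary variables. The polyhedron of feasible pairs $(S,\xi)$ is the sum of a cone and the convex hull of points of polynomial encoding length [19, Theorem 10.2]. Since $\Gamma(Q')$ is bounded, $S=0$ on the cone. So we can add the bounds $|\xi_i|\le M$, for a number $M$ of polynomial encoding length, without changing $\Gamma(Q')$. Now replace each $\xi_i$ by a new item whose cost is $\xi_i+M+p$. Add further items of fixed cost $p$, so that $n=\Theta(q^{3\ell+3R})$ and there are $O(n)$ inequalities. Every new item always costs at least $p$, so both bounds on $OPT_1$ remain true.

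The gap is $\Omega(n^{\ell/(6\ell+6R)})$, which exceeds $n^{1/6-\epsilon}$ for large $n$. The construction takes time $q^{O(h/\epsilon)}=2^{O(m/(\epsilon h))}$. We finish by choosing $h$ large, as in Theorem 2. □

**Theorem 4.** *Theorems 2 and 3 also hold for Min-max Regret Selecting Items.*

*Proof.* We adapt the reduction in [13, Theorem 4]. Add $p$ dummy items, which all have the same cost $pt$ with $t\in[0,1]$, and replace the right-hand side $b$ in (1) by $(1-t)b$. This adds $O(p)$ inequalities. It needs no new auxiliary variable, since $t$ is determined by the cost of a dummy item.

The new scenario set is the convex hull of $\Gamma\times\{0\}$ and the scenario $(0,p\mathbf 1)$. The regret of a fixed solution is a convex function of the scenario, so its maximum is attained at one of these scenarios. Under each of them the optimal cost is zero. Thus $cost_2(X)$ equals the original $cost_1(X)$ if $X$ contains no dummy item, and is at least $p$ otherwise. Both gaps are preserved, and the number of items at most doubles. □

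**Corollary 1.** *Theorem 2 also holds for Min-max Minimum Matroid Base restricted to partition matroids, and for Min-max Minimum Spanning Tree in multigraphs with $n$ edges.*

*Proof.* The solution $X_P$ contains one item from each group $\{v\}\times\mathbb F$, whereas Theorem 1(ii) applies to all sets of $p$ items. So we may restrict $\Phi$ to the sets with one item in each group. These are the spanning trees of a path formed by $p$ bundles of parallel edges. □

## 3 Approximation algorithm for Min-max Selecting Items and matroid bases

In this section $\Phi$ is the set of bases of an arbitrary matroid of rank $p\ge1$. Define $f(x)=\max_{S\in\Gamma}S\cdot x$. This function is monotone, subadditive and positively homogeneous, and $cost_1(X)=f(\mathbf 1_X)$. By duality,

$$f(x)=\min\{b\cdot y:\ y\ge0,\ A^Ty=x,\ B^Ty=0\}.\tag{4}$$

The algorithm builds an independent set $X$ in rounds. In a given round, consider the matroid obtained by contracting $X$, with the items of $X$ kept as loops. Let $\mathrm{rk}$ be its rank function, $r=p-|X|$ its rank and $\mathcal B\subseteq[0,1]^U$ its base polytope. For a parameter $C\ge0$ define the cone

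$$\mathcal K=\{(\tau,x,y):\ \tau\ge0,\ x\in\tau\mathcal B,\ y\ge0,\ A^Ty=x,\ B^Ty=0,\ b\cdot y\le C\tau\}.$$

We index the coordinate $\tau$ by $0$ and the coordinate $x_u$ by $u$, with unit vectors $e_0$ and $e_u$. Let $G$ be the set of the coefficient vectors of the following $n+L+2$ linear forms, which are all nonnegative on $\mathcal K$:

$$\tau,\qquad x_u\ (u\in U),\qquad y_i\ (i=1,\dots,L),\qquad C\tau-b\cdot y .$$

We use one round of lifting in the manner of [17, 20], applied to the dual variables $y$ as well as to $x$. The unknown is a matrix $W$ of order $1+n+L$:

$$LP(C):\qquad W=W^T,\qquad W_{00}=1,\qquad W_{uu}=W_{0u}\ \ (u\in U),\qquad Wg\in\mathcal K\ \ (g\in G).$$

Separation over $\mathcal B$ is polynomial, so $LP(C)$ can be solved in polynomial time [9].

If $C\ge OPT_1$, then $LP(C)$ is feasible in every round. Indeed, an optimal solution contains a base $Y$ of the contracted matroid, and $f(\mathbf 1_Y)\le C$. By (4), some vector $v=(1,\mathbf 1_Y,y)$ lies in $\mathcal K$, and we can take $W=vv^T$.

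Given a feasible $W$, let $\tau_g$ be the first coordinate of $Wg$, and let $G^+=\{g\in G:\tau_g>0\}$. For $g\notin G^+$ the $x$-part of $Wg$ is zero. For $g\in G^+$ we write it as $\tau_gx^g$. Then

$$x^g\in\mathcal B\quad\text{and}\quad f(x^g)\le C .\tag{5}$$

Put $x^*=x^{e_0}$. For $g=e_u$ we have $\tau_g=x^*_u$, and $x^g_u=1$ if $x_u^*>0$.

One can regard $x^g$ as the fractional solution $x^*$ conditioned on $g$. Either some $x^g$ is concentrated, and then one of its level sets is cheap, or none is, and then a rounding of $x^*$ is cheap. This alternative resembles rounding by global correlation [2]. The new ingredient is the certificate used in the second case: a signed combination of columns of $W$ gives a feasible vector $y$ in (4), and so controls all scenarios at once.

Let $N=2n+L+3$ and $\alpha_0=10\,(n\ln(\mathrm en)\ln N)^{1/3}$. Fix an integer $\alpha\in[\alpha_0,2\alpha_0]$, and put $V=2n\ln(\mathrm en)/\alpha$. Let

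$$U^*=\{u\in U:x^*_u\ge r/(2n)\},\qquad\text{so that}\quad x^*(U^*)\ge r/2 .$$

For $g\in G^+$ define the vector $a^g$ by $a^g_u=x^g_u/x^*_u$ for $u\in U^*$, and $a^g_u=0$ otherwise. In particular $a^{e_0}=\mathbf 1_{U^*}$. For $u\in U^*$ let $\bar a^u$ be $a^{e_u}$ with its coordinate $u$ replaced by zero. Let $\mathcal A$ consist of all the vectors $a^g$ and $\bar a^u$, together with $\mathbf 1_{U\setminus U^*}$. Then $|\mathcal A|\le N$.

---

**Algorithm 1:** Algorithm for Min-max Minimum Matroid Base with parameter $C$

**Step 1.** Set $X:=\emptyset$.

**Step 2.** *Lifted relaxation:* If $|X|=p$, return $X$. Otherwise solve $LP(C)$ for the current matroid, and stop with failure if it is infeasible.

**Step 3.** *Level sets:* Look for $g\in G^+$ and a positive coordinate $t$ of $x^g$ such that $T=\{u:x^g_u\ge t\}$ satisfies $t\cdot\mathrm{rk}(T)\ge r/\alpha$. If they exist, let $I$ be a maximal independent subset of $T$ and go to Step 5.

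**Step 4.** *Rounding:* Apply Lemma 7 to $x^*$, $\mathcal A$ and $V$ to obtain a base $Z$. Set $I:=Z\cap U^*$.

**Step 5.** Set $X:=X\cup I$ and go to Step 2.

---

Step 4 relies on pipage rounding, in the following known form.

**Theorem 5** ([5, 10]). *Let $\Theta$ be a function on a matroid base polytope that can be evaluated in polynomial time and is concave along every direction $e_u-e_{u'}$. Given a rational point $x$ of the polytope, one can find in deterministic polynomial time a base $Z$ with $\Theta(\mathbf 1_Z)\le\Theta(x)$.*

**Lemma 7.** *Let $x\in\mathcal B$ be rational, and let $\mathcal A$ be a set of at most $N$ nonnegative rational vectors, each satisfying $\sum_ux_ua_u^2\le V$. One can find in deterministic polynomial time a base $Z$ such that $a\cdot(\mathbf 1_Z-x)\ge-3\sqrt{V\ln N}$ for all $a\in\mathcal A$.*

The proof is given in Appendix A. The next lemma is the core of the analysis.

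**Lemma 8.** *Whenever $LP(C)$ is feasible, the round produces a nonempty independent set $I$ of the current matroid with $f(\mathbf 1_I)\le2\alpha C|I|/r$.*

*Proof.* Suppose that $I$ is chosen in Step 3. Then $\mathbf 1_I\le x^g/t$ and $t|I|\ge r/\alpha$. By (5), $f(\mathbf 1_I)\le C/t\le\alpha C|I|/r$.

Suppose now that Step 4 is reached. Write $T^g_t=\{u:x^g_u\ge t\}$. Raising $t$ to the smallest coordinate in a nonempty level set does not change that set. Hence

$$t\cdot\mathrm{rk}(T^g_t)<r/\alpha\qquad\text{for all }g\in G^+\text{ and }t\in(0,1].$$

Taking $t=1$ and $g=e_u$ with $x^*_u>0$ gives $\alpha<r\le n$.

We first check the assumption of Lemma 7. Since $x^g\in\mathcal B$,

$$\|x^g\|_2^2=\int_0^1x^g(T^g_t)\,dt\le\int_0^1\min\Big\{r,\frac r{\alpha t}\Big\}dt=\frac r\alpha(1+\ln\alpha)\le\frac r\alpha\ln(\mathrm en).$$

Consequently

$$\sum_ux^*_u(a^g_u)^2=\sum_{u\in U^*}\frac{(x^g_u)^2}{x^*_u}\le\frac{2n}r\|x^g\|_2^2\le V .$$

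The same bound holds for $\bar a^u\le a^{e_u}$. For the vector $\mathbf 1_{U\setminus U^*}$ the sum is $x^*(U\setminus U^*)\le x^*(U^*)$, which is at most $V$ by the case $g=e_0$.

Put $z=\mathbf 1_Z$ and $\lambda=\alpha/4$. As $V\ln N\le\alpha^2/500$ and $\alpha\ge10$, we have $3\sqrt{V\ln N}\le\lambda-1$. So Lemma 7 gives

$$a\cdot(z-x^*)\ge1-\lambda\qquad\text{for all }a\in\mathcal A.\tag{6}$$

Apply (6) to $\mathbf 1_{U^*}$ and to $\mathbf 1_{U\setminus U^*}$. Since $z(U)=x^*(U)$, we get $\big||I|-x^*(U^*)\big|\le\lambda$. In particular $|I|\ge r/2-\alpha/4\ge r/4$.

To bound the cost of $I$, define

$$v'=(\tau',x',y')=W\Big(\lambda e_0+\sum_{u\in U^*}\frac{z_u-x^*_u}{x^*_u}\,e_u\Big).$$

The vectors $We_0$ and $We_u$ lie in $\mathcal K$, so $A^Ty'=x'$ and $B^Ty'=0$. By the symmetry of $W$, we have $g\cdot v'=0$ for $g\in G\setminus G^+$, and

$$g\cdot v'=\tau_g\big(\lambda+a^g\cdot(z-x^*)\big)\ge0\qquad\text{for }g\in G^+,\tag{7}$$

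where the inequality follows from (6). Hence $x'\ge0$, $y'\ge0$ and $b\cdot y'\le C\tau'$. By (4), $f(x')\le C\tau'$.

For $g=e_0$, formula (7) gives $\tau'=\lambda+|I|-x^*(U^*)\le2\lambda$. For $g=e_u$ with $u\in U^*$ we have $\tau_g=x^*_u$ and $a^g_u=1/x^*_u$. So (7) and (6) give

$$x'_u=x^*_u\big(\lambda+\bar a^u\cdot(z-x^*)\big)+z_u-x^*_u\ge z_u .$$

Thus $\mathbf 1_I\le x'$, and $f(\mathbf 1_I)\le2\lambda C=\alpha C/2\le2\alpha C|I|/r$. □

**Theorem 6.** *Under representation (1), Min-max Minimum Matroid Base has a deterministic polynomial time approximation algorithm with ratio*

$$4\alpha(1+\ln p)=O\big(n^{1/3}\ln^{4/3}n\,\ln^{1/3}L\big).$$

*Proof.* Let $C\ge OPT_1$. Then Algorithm 1 does not fail, and it returns a base $X$ after at most $p$ rounds. If round $i$ starts with rank $r_i$ and adds the set $I_i$, then $r_{i+1}=r_i-|I_i|$. Subadditivity of $f$ and Lemma 8 give

$$cost_1(X)\le2\alpha C\sum_i\frac{|I_i|}{r_i}\le2\alpha C\sum_{l=1}^p\frac1l\le2\alpha C(1+\ln p).$$

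To choose $C$, compute by the greedy algorithm the minimum weight $C_0$ of a base under the weights $f(\mathbf 1_{\{u\}})$. Then $OPT_1\le C_0\le p\cdot OPT_1$. Run Algorithm 1 for $C=C_0/2^i$, $0\le i\le\log_2p$, and keep the best base returned. One of these values satisfies $OPT_1\le C\le2\,OPT_1$. □

Theorems 2 and 6 and Corollary 1 together give the following.

**Corollary 2.** *Assume the randomized ETH, and let the scenario set be given by (1). For each of Min-max Selecting Items, Min-max Minimum Spanning Tree in multigraphs and Min-max Minimum Matroid Base, the smallest exponent $\beta$ for which a polynomial time algorithm has ratio $O(n^\beta(\ln L)^{O(1)})$ is $\beta=1/3$.*

## 4 Concluding remarks

The approximability of Min-max Selecting Items depends strongly on how the scenario set is presented. A list of scenarios allows a logarithmic ratio, while an optimization oracle allows only about $\sqrt n$. For a system of linear inequalities the right order is $n^{1/3}$, assuming the randomized ETH.

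Several questions are left open.

- If $L$ is bounded by a polynomial in $n$ fixed in advance, or if auxiliary variables are forbidden, our results only place the exponent between $1/6$ and $1/3$.
- We do not know whether a polynomial lower bound follows from P$\ne$NP alone.
- Algorithm 1 uses the monotonicity of $f$ and the fact that a partial solution can be completed by a part of an optimal one. It therefore covers neither the regret criterion nor problems such as Minimum Assignment.

## A The proof of Lemma 7

We use a concave pessimistic estimator, as in [10], chosen so that it can be evaluated in rational arithmetic. Let $\theta_0=\sqrt{(\ln N)/V}$ and fix a rational $\theta\in[\theta_0/2,\theta_0]$. For $a\in\mathcal A$ and $\zeta\in[0,1]^U$ put

$$\Theta_a(\zeta)=\prod_{u\in U}\Big(1-\zeta_u\frac{\theta a_u}{1+\theta a_u}\Big),\qquad\Theta(\zeta)=\sum_{a\in\mathcal A}\frac{\Theta_a(\zeta)}{\Theta_a(x)} .$$

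All the factors are positive. Along a direction $e_u-e_{u'}$ only two factors of $\Theta_a$ vary. They are affine functions whose slopes have a nonpositive product, so $\Theta_a$ and $\Theta$ are concave in this direction. Theorem 5 gives a base $Z$ with $\Theta(\mathbf 1_Z)\le\Theta(x)\le N$. In particular, $\Theta_a(\mathbf 1_Z)\le N\,\Theta_a(x)$ for every $a\in\mathcal A$.

For $s\ge0$ we have $1/(1+s)\ge\mathrm e^{-s}$ and $s/(1+s)\ge s-s^2$. Therefore

$$\mathrm e^{-\theta a(Z)}\le\Theta_a(\mathbf 1_Z)\le N\,\Theta_a(x)\le N\exp\Big(-\theta\,a\cdot x+\theta^2\sum_ux_ua_u^2\Big)\le N\,\mathrm e^{-\theta\,a\cdot x+\theta^2V}.$$

Taking logarithms, we obtain

$$a\cdot(\mathbf 1_Z-x)\ge-\frac{\ln N}\theta-\theta V\ge-3\sqrt{V\ln N}.\qquad\square$$
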